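# $\mathcal H_\infty$-Phase Optimal Control of MIMO LTI Systems: The One-Block Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we minimize the $\mathcal H_\infty$ phase of a closed loop over all real stabilizing controllers, for multi-input multi-output (MIMO) plants of one-block type without imaginary-axis zeros. Suppose that the optimal phase $\alpha^\star$ lies in $(0,\pi/2)$ and that degenerate channels have been removed. We show that the optimum is attained by a limit of stable closed loops whose phases all equal $\pm\alpha^\star$, except at finitely many switching frequencies. This flat phase theorem is a counterpart of the all-pass property in $\mathcal H_\infty$-norm optimal control. We also show that optimality is equivalent to the existence of a rational certificate. If the determinant of the certificate has exactly $\kappa\ge1$ zeros on the extended imaginary axis, all simple, then the least controller order achieving phase $\alpha^\star+\varepsilon$ is asymptotic to $\frac{\kappa}{4\pi^2}\log^2\frac1\varepsilon$. Finally, for any $\alpha\in(0,\pi)$, the one-block problems of each fixed size that admit a phase below $\alpha$ are described by finitely many polynomial inequalities if and only if $\alpha$ is a rational multiple of $\pi$.

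## I. Introduction

The gain theory of linear time-invariant (LTI) systems has an analysis half and a synthesis half. The small gain theorem and the bounded real lemma make up the first. The second started from the one-block problem, whose solution by interpolation theory [1], [2] answered three questions. An optimal closed loop can be chosen all-pass. A gain level is achievable exactly when a Pick matrix is positive. The order of an optimal controller is bounded in terms of the plant.

Chen, Wang, Khong and Qiu [3], [4] built the analysis half of a phase theory, using the matrix phases of [5]. They defined the $\mathcal H_\infty$ phase and proved a small phase theorem and a sectored real lemma. Later work treats mixed gain and phase conditions [6], multipliers [7], real perturbations [8] and networks [9]. The conclusion of [3] names $\mathcal H_\infty$-phase optimal control as the next problem. To our knowledge, the three questions above have not been answered for MIMO phases.

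Two special cases are classical. The phase bound $\pi/2$ gives positive real synthesis [10], [11]. For a scalar closed loop, a power map takes the sector to a half plane; this is the conformal mapping method of Khargonekar and Tannenbaum [12]. The method fails for matrices, since a power greater than one preserves neither the corresponding numerical range bound nor tangential interpolation conditions. Flatness properties of other optimization problems over $\mathcal H_\infty$ were found by Helton and Howe [13] and, for two-disc problems, by Owen and Zames [14]. Those results say that a performance index is constant over frequency.

In this paper, we address the three questions for the one-block phase problem.

1. For reduced problems, defined in Section III, with $0<\alpha^\star<\pi/2$, there is an optimal generalized closed loop all of whose phases equal $\pm\alpha^\star$. It is determined by one of its values and a rational matrix of bounded degree. We also give a necessary and sufficient optimality condition (Theorems 1 and 2).
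2. For $0<\alpha<\pi$, achievability of a phase below $\alpha$ has a finite algebraic test in every dimension exactly when $\alpha/\pi$ is rational (Theorem 3).
3. In the setting of item 1, and under a simple-zero condition, each phase switch costs asymptotically $\frac1{4\pi^2}\log^2\frac1\varepsilon$ controller states at accuracy $\varepsilon$ (Theorem 4).

The main step shows that the product of the primal and dual optimizers is rational, although neither factor need be. For scalar norm problems this idea goes back to Macintyre and Rogosinski [15]. Here the eigenvectors of the product supply the sectoral decomposition of the optimal closed loop. Our order estimates use ideas of Newman [16] and of Gonchar and López [17]; Stahl [18] obtained the sharp rate for the related problem of approximating $x^a$ on an interval.

Section II collects facts on phase bounded functions, and Section III formulates the problem. Section IV proves the flat phase theorem. Algebraic conditions are treated in Section V and controller order in Section VI. Section VII concludes.

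We identify the right half plane with the unit disc $\mathbb D$ through $z=(1-s)/(1+s)$, so the extended imaginary axis is the circle $\mathbb T$. Near $\zeta\in\mathbb T$ we use the local variable $s=(\zeta-z)/(\zeta+z)$, with $s=j\omega$ on $\mathbb T$. A function is *real* if $F(\bar z)=\overline{F(z)}$. We write $F^\sim(z)=F(1/\bar z)^*$ and $\operatorname{Re}X=(X+X^*)/2$, and $\deg$ is the McMillan degree. Positive constants $c,C$ may change from line to line.

## II. Phase Bounded Matrices and Functions

A matrix $X$ is *cramped* if its numerical range $W(X)$ omits the origin. It is then congruent to a diagonal unitary matrix, and the arguments of the diagonal entries are the *phases* of $X$ [5].

Fix $0<\alpha<\pi/2$, and put
$$a=2\alpha/\pi,\qquad \theta=\pi/2-\alpha .$$
Every square matrix can be written uniquely as $X=e^{j\alpha}A+e^{-j\alpha}B$ with $A,B$ Hermitian. The set $W(X)$ lies in the closed sector $|\angle w|\le\alpha$ if and only if $A,B\ge0$. Denote the cone of such matrices by $\mathcal C_\alpha$. For $Z=e^{j\theta}Y_1+e^{-j\theta}Y_2$ with $Y_1,Y_2$ Hermitian, expansion gives
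$$ZX+(XZ)^*=2\sin 2\alpha\,(Y_1B+Y_2A).\tag{1}$$
Taking traces shows that $\mathcal C_\theta$ is the dual cone of $\mathcal C_\alpha$ under the pairing $\operatorname{Re}\operatorname{tr}ZX$.

Let $\mathfrak S_\alpha$ be the set of analytic functions $T:\mathbb D\to\mathcal C_\alpha$. For such a function we always write $H=A+B=\operatorname{Re}T/\cos\alpha$ and $T_r(z)=T(rz)$. Standard facts on Hardy spaces are taken from [19].

**Lemma 1.** Let $T\in\mathfrak S_\alpha$.

(a) $\|T(z)\|\le C\|T(0)\|(1-|z|)^{-a}$, and $\|T\|_{\mathcal H_p}\le C_p\|T(0)\|$ for $1\le p<1/a$.

(b) $T(z)$, $T(z)^*$ and $H(z)$ have the same kernel, which does not depend on $z$.

(c) If this kernel is trivial, we call $T$ *invertible*. Then $T^{-1}\in\mathfrak S_\alpha$ and $H^{-1}\le\operatorname{Re}(T^{-1})/\cos\alpha$. In particular, $H$ and $H^{-1}$ are integrable on $\mathbb T$.

*Proof.* The function $(x^*Tx)^{1/a}$ has nonnegative real part. The growth and $\mathcal H_q$ bounds, $q<1$, for such functions give (a) by polarization. Since $x^*Hx=0$ forces $Ax=Bx=0$, (b) follows from the minimum principle. For (c), note that $T^{-1}$ is congruent to $T^*$, and that $H^{-1/2}TH^{-1/2}=\cos\alpha\,I+j\sin\alpha\,S$ with $-I\le S\le I$. ∎

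## III. The $\mathcal H_\infty$-Phase Optimal Control Problem

Suppose that $T\in\mathcal{RH}_\infty^{m\times m}$ and that $W(T(z))$ avoids $(-\infty,0]$ for all $z\in\mathbb T$. Following [3], with the frequency $\infty$ included, the $\mathcal H_\infty$ phase of $T$ is
$$\Phi_\infty(T)=\max_{z\in\mathbb T,\ \|x\|=1}|\angle x^*T(z)x| .$$
For all other $T$ we set $\Phi_\infty(T)=\infty$.

Consider a stabilizable real rational generalized plant with a strictly proper control-to-measurement block. Its internally stable closed loops are $G+G_2QG_3$, $Q\in\mathcal{RH}_\infty$ [2]. We assume throughout that the problem is of *one-block type*: $G_2$ has full row rank and $G_3$ has full column rank everywhere on $\mathbb T$. After the outer factors are absorbed into $Q$, the set of closed loops is
$$\mathcal T=G+U\,\mathcal{RH}_\infty^{m\times m}\,V ,$$
with $U,V$ square, real, rational and inner. We call $(G,U,V)$ a *problem*. It imposes $n=\deg U+\deg V$ tangential interpolation conditions. Define
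$$\alpha^\star=\inf_{T\in\mathcal T}\Phi_\infty(T),\qquad N(\varepsilon)=\min\{\deg T:\ T\in\mathcal T,\ \Phi_\infty(T)<\alpha^\star+\varepsilon\}.$$
By the Youla formulas, $N(\varepsilon)$ differs from the corresponding least controller order by a bounded amount.

Let $\overline{\mathcal T}$ be the set of real functions $T$, analytic in $\mathbb D$, for which $U^{-1}(T-G)V^{-1}$ is analytic in $\mathbb D$. The members of $\mathcal T_\alpha=\overline{\mathcal T}\cap\mathfrak S_\alpha$ are called *generalized closed loops*.

Put $b=\det U\det V$, and choose $\rho_0<1$ so that the zeros of $b$ lie in $|z|<\rho_0$. For $F$ analytic in $\mathbb D$, let $JF$ be the polynomial of degree less than $n$ that agrees with $F$ at these zeros, with multiplicity. Then $\|JF\|_\infty\le C\max_{|z|\le\rho_0}\|F(z)\|$. Since $F-JF$ is divisible by $b$,
$$F+J(T-F)\in\mathcal T\quad\text{for all }F\in\mathcal{RH}_\infty^{m\times m},\ T\in\overline{\mathcal T}.\tag{2}$$

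**Lemma 2.** Let $T\in\mathfrak S_\alpha$ and $T+\eta I\in\overline{\mathcal T}$. If $\eta>0$, then $\alpha^\star<\alpha$. If $\eta=0$ and $T$ is invertible, then $\alpha^\star\le\alpha$.

*Proof.* Let $F$ be a Taylor polynomial of $T_r$ with $\|F-T_r\|_\infty\le1-r$. By (2), $F+\eta I+J(T-F)$ belongs to $\mathcal T$. On $\mathbb T$ it differs from $T_r+\eta I$ by $O(1-r)$, which proves the first claim. In the second case, Lemma 1 gives $\operatorname{Re}T_r\ge c(1-r)^aI$. The phase therefore exceeds $\alpha$ by at most $O((1-r)^{1-a})$. ∎

A problem is *reduced* if, for every $\alpha<\pi/2$, the set $\{T(0):T\in\mathcal T_\alpha\}$ is bounded and consists of invertible matrices. This holds, for example, if the interpolation conditions prescribe an invertible $T(0)$. The next lemma shows that other problems contain removable channels.

**Lemma 3.** A problem with $0<\alpha^\star<\pi/2$ can be replaced by a reduced problem with the same $\alpha^\star$ and $n$, no larger $m$, and the same $N(\varepsilon)$ up to a bounded amount.

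*Proof.* We may choose $G\in\mathcal T$ with $\Phi_\infty(G)<\pi/2$.

Suppose that $T(0)$ is unbounded on some $\mathcal T_\alpha$. A limit of normalized members is a nonzero real $\Delta\in\mathfrak S_\alpha$ with $U^{-1}\Delta V^{-1}$ analytic. By Lemma 1(b), a real unit vector $x$ in the range of $\Delta(0)$ can be written as $\Delta(z)y(z)$ with $y$ analytic. Thus $U^{-1}x$ has no poles in $\mathbb D$. It has none elsewhere because $U^{-1}=U^\sim$, so it is constant. Likewise $x'V^{-1}$ is constant.

After constant orthogonal changes of coordinates, $U=\operatorname{diag}(U_0,1)$ and $V=\operatorname{diag}(V_0,1)$. The last diagonal entry of $T$ is then free, and the leading block ranges over a problem of size $m-1$. Passing to this block increases neither phase nor degree. Conversely, take a leading block of phase less than $\beta\le\pi/2$. Border it with the off-diagonal entries of $G$ and a large constant. By Schur complements, the result still has phase less than $\beta$. So this channel can be removed.

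Suppose instead that some $T\in\mathcal T_\alpha$ is not invertible. For invertible $F=G+\Delta$,
$$F^{-1}=G^{-1}-G^{-1}(\Delta-\Delta F^{-1}\Delta)G^{-1}.$$
Let $U_1$ be the left inner factor of $G^{-1}U$, and $V_1$ the right inner factor of $VG^{-1}$. The identity shows that inversion is a bijection between the invertible generalized closed loops of $(G,U,V)$ and those of $(G^{-1},U_1,V_1)$. It preserves phase and degree, and $n$ is unchanged. The inverses of $(1-t)T(0)+tG(0)$ are unbounded as $t\downarrow0$, so a channel can be removed from the inverse problem.

Each step lowers $m$. The process stops before $m=0$, because $\alpha^\star>0$. ∎

For a reduced problem and $0<\alpha<\pi/2$, the set $\mathcal T_\alpha$ is compact under locally uniform convergence. Its members and their inverses are bounded in $\mathcal H_p$ for some $p>1$. By compactness and Lemma 2, it is nonempty exactly when $\alpha\ge\alpha^\star$. We call the members of $\mathcal T_{\alpha^\star}$ *optimal*.

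## IV. Flat Phase Theorem

In the gain problem, all singular values of an optimal closed loop can be made equal to the optimal norm. The phase counterpart needs an extra object, which records the directions having phase $+\alpha$ and those having phase $-\alpha$.

### A. Flat functions

Let $R$ be a rational matrix without poles on $\mathbb T$ such that $jR$ is real. We say that $R$ is *aligned* with an invertible $T\in\mathfrak S_\alpha$ if, almost everywhere on $\mathbb T$, the matrix $HR$ is Hermitian and
$$Rv=\lambda v,\ \lambda\ne0\quad\Longrightarrow\quad Tv=e^{j\alpha\operatorname{sgn}\lambda}Hv .$$
If also $\det R\not\equiv0$, we call $T$ *flat* with *generator* $R$. In that case
$$T=H\exp(j\alpha\operatorname{sgn}R)\quad\text{a.e. on }\mathbb T,\tag{3}$$
so all $m$ phases of $T$ equal $\pm\alpha$.

An aligned $R$ has real eigenvalues on $\mathbb T$. Their Puiseux series at a point $\zeta\in\mathbb T$ therefore contain no fractional powers, and they form $m$ analytic branches near $\zeta$. A *switch* is a point of $\mathbb T$ together with a branch that changes sign there. A flat function has at most $\deg R$ switches, since each contributes a zero to $\det R$.

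**Lemma 4.** Let $R$ be aligned with $T$, and let $\lambda_1,\dots,\lambda_\nu$ be the branches at $\zeta$ that are not identically zero. Choose
$$g_i\in\{e^{j\alpha},\,e^{-j\alpha},\,s^a,\,s^{-a}\}$$
so that $\angle g_i(j\omega)=\alpha\operatorname{sgn}\lambda_i(j\omega)$ for small $\omega\ne0$. Then there are vectors $v_i$, analytic near $\zeta$ and linearly independent at $\zeta$, such that
$$Rv_i=\lambda_iv_i,\qquad v_i^\sim Tv_l=\delta_{il}\,g_i .$$
On $\mathbb T$ near $\zeta$,
$$jRT^{-1}=\sum_i \frac{j\lambda_i}{g_i}\,v_iv_i^*\in\mathcal C_\theta,\tag{4}$$
and each $\lambda_i/g_i$ is bounded.

*Proof.* Eigenspaces of different branches are $H$-orthogonal on $\mathbb T$, and hence $T$-orthogonal by alignment. Fix a nonzero branch $\lambda$ with its function $g$. Let the columns of an analytic matrix $E$ be a basis of $\ker(R-\lambda I)$ over the meromorphic germs at $\zeta$. Their number is the multiplicity of $\lambda$, since $R$ is diagonalizable almost everywhere on $\mathbb T$.

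The function $K=g^{-1}E^\sim TE$ has boundary values $E^*HE/|g|>0$, and $s^2K$ is locally of class $\mathcal H_1$. By Schwarz reflection, $K$ is meromorphic at $\zeta$. Apply Gram–Schmidt to $K$ over the meromorphic germs. Each pivot is positive on both sides of $\omega=0$, so it has even order and equals $u^\sim u$ for a meromorphic $u$. This yields meromorphic vectors $v_i$ satisfying the two identities.

On $\mathbb T$ the vectors $|g_i|^{-1/2}v_i$ are $H$-orthonormal, so $\sum_i v_iv_i^*/|g_i|\le H^{-1}$. A pole of some $v_i$ would give $\|H^{-1}\|\ge c|\omega|^{a-2}$, which is not integrable. If a nontrivial constant combination $x$ of the $v_i$ vanished at $\zeta$, then $c|\omega|^a\le x^*Hx\le C\omega^2\|H\|$, and $H$ would not be integrable.

Finally, $R=\sum_i\lambda_iv_iv_i^*H/|g_i|$ on $\mathbb T$, and $T+T^*=2\cos\alpha\,H$ gives $v_i^*T=(g_i/|g_i|)v_i^*H$. These imply (4), whose coefficients have angle $\pm\theta$. They are bounded because $\lambda_i(\zeta)=0$ whenever $g_i$ is not constant. ∎

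For a flat $T$, put $M=[v_1\ \cdots\ v_m]^{-1}$. Lemma 4 gives the local decomposition
$$T=M^\sim DM,\qquad D=\operatorname{diag}(g_1,\dots,g_m),\tag{5}$$
with $M$ analytic and invertible. Thus $T$ continues analytically across $\mathbb T$ except at the switches. At a switch, one channel acts as a fractional differentiator or integrator.

A flat function is determined by $\alpha$, $R$ and $T(0)$. To see this, let $\hat T=\hat M^\sim D\hat M$ have the same generator. Then $K=\hat MM^{-1}$ is block diagonal with respect to the groups of equal branches, so $K$ and $K^\sim$ commute with $D$. Hence $T^{-1}\hat T=M^{-1}K^\sim KM$ is analytic across $\mathbb T$, where it equals $(T^\sim)^{-1}\hat T^\sim$. By Liouville's theorem it is constant.

### B. Rationality of the primal-dual product

A *multiplier* is a real meromorphic function $Z$ on $\mathbb D$ with $VZU\in\mathcal H_1$ and boundary values in $\mathcal C_\theta$. For $F$ analytic in $\mathbb D$, let $\Lambda_Z(F)$ be the real part of the constant Laurent coefficient of $\operatorname{tr}ZF$ in $\rho_0<|z|<1$.

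This functional is continuous under locally uniform convergence. If $F$ is continuous up to $\mathbb T$, it is the mean of $\operatorname{Re}\operatorname{tr}ZF$ over $\mathbb T$. By dilation, $\Lambda_Z\ge0$ on $\mathfrak S_\alpha$. Also,
$$\Lambda_Z(UQV)=\operatorname{Re}\operatorname{tr}\big[(VZU)(0)\,Q(0)\big].\tag{6}$$

**Lemma 5.** Let $Z$ be a multiplier, and let $T\in\mathfrak S_\alpha$ be real and invertible with $\Lambda_Z(T)=0$. Then $R=-jZT$ is rational, has degree at most $2n$, and is aligned with $T$.

*Proof.* The product $ZT$ is not yet known to be integrable on $\mathbb T$, so we work with $T_r=e^{j\alpha}A_r+e^{-j\alpha}B_r$. The number $\Lambda_Z(T_r)$ is a smooth function of $r$ near $1$, and it vanishes at $r=1$. With $Z=e^{j\theta}Y_1+e^{-j\theta}Y_2$, identity (1) gives
$$\int_{\mathbb T}\operatorname{tr}(Y_1B_r+Y_2A_r)=O(1-r).$$
For $Y,B\ge0$ we have $\|YB\|^2\le\|Y\|\,\|B\|\operatorname{tr}YB$. Lemma 1(a) and the Cauchy–Schwarz inequality yield
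$$\int_{\mathbb T}\big(\|Y_1B_r\|+\|Y_2A_r\|\big)=O\big((1-r)^{(1-a)/2}\big)\to0.\tag{7}$$

By (1), $ZT_r+(T_rZ)^*\to0$ in $\mathcal L_1(\mathbb T)$. The Laurent coefficients $c_k$ of $ZT$ and $d_k$ of $TZ$ therefore satisfy $c_k=-d_{-k}^*$. It follows that $\sum c_kz^k$ converges for $\rho_0<|z|<1/\rho_0$. It equals $ZT$ inside $\mathbb T$ and $-(TZ)^\sim$ outside. So $R$ is rational with no poles on $\mathbb T$. Since $Z=V^{-1}(VZU)U^{-1}$, the poles on each side of $\mathbb T$ have total McMillan degree at most $n$.

By (7) and Fatou's lemma, $Y_1B=Y_2A=0$ almost everywhere. Hence
$$R=Y_1A-Y_2B=(Y_1-Y_2)H,$$
and $HR$ is Hermitian. If $Rv=\lambda v$ with $\lambda>0$, then $\lambda v^*Bv=-v^*BY_2Bv\le0$. Thus $Bv=0$ and $Tv=e^{j\alpha}Hv$. The case $\lambda<0$ is symmetric. ∎

Multipliers arise by separation. In the space of continuous conjugate-symmetric matrix functions on $\mathbb T$, let $\mathcal K$ be the open cone of those with values in the interior of $\mathcal C_\alpha$. We use the following fact.

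(S) Let $\Lambda$ be a continuous linear functional that is nonnegative on $\mathcal K$. If $\Lambda(UQV)=-\gamma\operatorname{tr}Q(0)$ for all real polynomials $Q$, then $\Lambda=\Lambda_Z$ for a multiplier with $(VZU)(0)=-\gamma I$.

Indeed, $\Lambda$ is represented by a conjugate-symmetric $\mathcal C_\theta$-valued measure $\mu$. The measure $V\,d\mu\,U+\gamma I\,|dz|/2\pi$ annihilates all polynomials, and the F. and M. Riesz theorem gives (S).

### C. Optimal closed loops

A *certificate* for $T$ is a nonzero $R$, aligned with $T$, such that $VRT^{-1}U$ is analytic in $\mathbb D$ and vanishes at $z=0$.

**Theorem 1 (Optimality condition).** Let the problem be reduced, let $0<\alpha<\pi/2$, and let $T\in\mathcal T_\alpha$. Then $\alpha=\alpha^\star$ if and only if $T$ has a certificate. The certificate can be taken of degree at most $2n$.

*Proof.* If $\alpha=\alpha^\star$, then $\mathcal T\cap\mathcal K=\emptyset$. Some nonzero functional is therefore nonnegative on $\mathcal K$ and nonpositive on $\mathcal T$. It is constant on the affine set $\mathcal T$, so (S) applies with $\gamma=0$. By (6), $\Lambda_Z$ is a nonpositive constant on $\overline{\mathcal T}$. Since $\Lambda_Z(T)\ge0$, we get $\Lambda_Z(T)=0$. By Lemma 5, $-jZT$ is a certificate.

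Conversely, let $R$ be a certificate. By (4) and Lemma 1, $Z=jRT^{-1}$ is a nonzero multiplier with $(VZU)(0)=0$. As $\operatorname{tr}R$ is real on $\mathbb T$, we have $\Lambda_Z(T)=0$. By (6), $\Lambda_Z$ vanishes on $\overline{\mathcal T}$. It is positive on $\mathcal K$, so $\alpha^\star\ge\alpha$. Lemma 2 gives the reverse inequality. ∎

A certificate may be singular, and it then constrains only some of the phases. Nevertheless, all of them can be made extreme.

**Theorem 2 (Flat phase theorem).** Let the problem be reduced, and let $0<\alpha<\pi/2$. Then $\alpha^\star\le\alpha$ if and only if $\mathcal T_\alpha$ contains a flat function. Its generator can be taken of degree at most $2n$ when $\alpha>\alpha^\star$, and at most $4mn$ when $\alpha=\alpha^\star$.

*Proof.* Sufficiency is Lemma 2.

Let $\alpha>\alpha^\star$. Write $T=G+UQV$, and let $\mu$ be the supremum of $\operatorname{tr}Q(0)$ over $\mathcal T\cap\mathcal K$. It is finite because $\mathcal T_\alpha$ is compact. Separate the affine set $\{(T,\operatorname{tr}Q(0)):T\in\mathcal T\}$ from $\mathcal K\times(\mu,\infty)$. This gives a nonzero pair $(\Lambda,\gamma)$, with $\Lambda\ge0$ on $\mathcal K$ and $\gamma\ge0$, such that
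$$\Lambda(T)+\gamma(\operatorname{tr}Q(0)-\mu)\le0\quad\text{on }\mathcal T.$$
Since $\mathcal T\cap\mathcal K\ne\emptyset$, we have $\gamma>0$, and we take $\gamma=1$. The left side is affine and bounded above, hence constant. By (S), $\Lambda=\Lambda_Z$ with $(VZU)(0)=-I$, so $\det Z\not\equiv0$. Along a maximizing sequence $\Lambda_Z$ tends to zero, and a limit point $T\in\mathcal T_\alpha$ has $\Lambda_Z(T)=0$. By Lemma 5, $T$ is flat with generator $-jZT$.

Now let $\alpha=\alpha^\star$. Take $\alpha_k\downarrow\alpha$ and flat $T_k\in\mathcal T_{\alpha_k}$ with generators $R_k$ of degree at most $2n$. We pass to subsequences freely. Then $T_k\to T\in\mathcal T_\alpha$, locally uniformly and weakly in $\mathcal L_p(\mathbb T)$ for some $p>1$. The eigenvalues of $R_k$ may have very different sizes, so we equalize them before taking a limit.

Let $e_{ik}$ be the $i$th elementary symmetric function of the eigenvalues of $R_k^2$. It is a nonzero rational function of bounded degree. Write it as $c_{ik}>0$ times a quotient of two polynomials of unit norm, which we may assume converge. Outside a finite subset of $\mathbb T$, the ratio $e_{ik}(z)/c_{ik}$ then has a finite nonzero limit.

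On $\mathbb T$, the function $e_{ik}$ is within a factor $\binom mi$ of the product of the $i$ largest eigenvalues of $R_k^2$. Put $\sigma_{ik}=(c_{ik}/c_{i-1,k})^{1/2}$, with $c_{0k}=1$. For each nonexceptional $z$, the $i$th largest eigenvalue modulus of $R_k(z)$ is thus comparable to $\sigma_{ik}$ as $k\to\infty$. Define
$$\hat R_k=\sum_{i=1}^m\sigma_{ik}R_k(\sigma_{ik}^2I+R_k^2)^{-1}.$$
This operation preserves the signs of the eigenvalues, so $\hat R_k$ also generates $T_k$. It is a combination of $2m$ resolvents of $R_k$, so $\deg\hat R_k\le4mn$. Its eigenvalues on $\mathbb T$ have modulus at most $m/2$, and they stay away from zero at each nonexceptional $z$.

Since $H_k\hat R_k$ is Hermitian,
$$\|\hat R_k\|\le\tfrac m2\big(\|H_k\|\,\|H_k^{-1}\|\big)^{1/2},$$
which is bounded in $\mathcal L_1(\mathbb T)$. Write $\hat R_k$ over a scalar denominator of unit norm and bounded degree. The numerators are then bounded, so $\hat R_k\to R$ locally uniformly off a finite set, with $R$ rational.

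The McMillan degree is lower semicontinuous, so $\deg R\le4mn$. By Fatou's lemma $R$ has no pole on $\mathbb T$, and by construction $\det R\not\equiv0$. Hence $\operatorname{sgn}\hat R_k\to\operatorname{sgn}R$ uniformly on closed arcs avoiding a finite set. The identities $H_k\hat R_k=\hat R_k^*H_k$ and (3) pass to the weak limit on these arcs. Thus $T$ is flat with generator $R$. ∎

**Example 1.** Let $F$ be an $m\times m$ real rational matrix with $F+F^\sim=0$ and $\operatorname{Re}F>0$ in $\mathbb D$. The principal power $T=F^a$ belongs to $\mathfrak S_\alpha$ [20]. On $\mathbb T$ we have $F=jX$ with $X$ Hermitian, and $T$ is flat with generator
$$R=X(I+X^2)^{-1}=-jF(I-F^2)^{-1}.$$
Let $u$ be a real finite Blaschke product that clears the poles of $R$ in $\mathbb D$. Take $U=zuI$, $V=I$ and $G=JT$. Then $R$ is a certificate and $\alpha^\star=\alpha$. If $\det F$ has $\deg F$ distinct zeros and $\deg F$ distinct poles, then $\det R$ has $2\deg F$ zeros on $\mathbb T$, all simple.

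**Example 2.** A real scalar flat function must switch, because its phase is odd in frequency. A MIMO one need not. Let
$$T=\begin{bmatrix}1&2z\sin\alpha\\0&1\end{bmatrix},\qquad R=-j\begin{bmatrix}\sin\alpha&z\\-1/z&-\sin\alpha\end{bmatrix}.$$
Then $R^2=\cos^2\alpha\,I$, and $HR=\cot\alpha\,(T-T^*)/2j$ on $\mathbb T$, which gives (3). The phases are $+\alpha$ and $-\alpha$ at every frequency. By Theorem 1, $T$ is optimal for the problem $(T,z^2I,I)$.

## V. Algebraic Conditions for Achievable Phase

Pick's criterion tests any gain level by polynomial inequalities in the data. The sectored real lemma [3] likewise tests any bound $\alpha\le\pi/2$ on the phase of a given system. For phase synthesis, the answer depends on the arithmetic of $\alpha$.

Fix $m$ and a bound $d$ on the degrees of $G,U,V$, and identify a problem with its vector of coefficients. Recall that a set is *semialgebraic* if it is a finite Boolean combination of solution sets of polynomial inequalities.

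**Lemma 6.** Let $\alpha/\pi$ be rational, and let $T\in\mathfrak S_\alpha$ be flat with a generator of degree at most $d$. Then each entry $t$ of $T$ satisfies $p(z,t(z))=0$ for a nonzero polynomial $p$. The degree of $p$ is bounded by a computable function of $\alpha/\pi$, $m$ and $d$.

*Proof.* Multiply $R$ by its scalar denominator to obtain a polynomial matrix $X$ with entries of degree at most $d$. For all but finitely many $z$, it is diagonalizable with the same number $k\le m$ of distinct eigenvalues $\nu_i$. Put
$$P_i=\prod_{l\ne i}\frac{X-\nu_lI}{\nu_i-\nu_l},\qquad \Delta=\prod_{i\ne l}(\nu_i-\nu_l).$$
Then $\Delta$ is a nonzero polynomial of degree at most $dm^2$, and $\Delta P_i=O((1+|z|)^{dm^2})$.

Let $q$ be the order of the root of unity $e^{2j\alpha}$. For the entry $(x,y)$, define in $\mathbb D$
$$\Psi(z,w)=\prod_{c_1^q=\dots=c_k^q=1}\Big(w-\Big[\Delta\,T\sum_ic_iP_i\Big]_{xy}\Big).$$
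Outside $\mathbb T$, use the same formula with $T^\sim$ in place of $T$. The coefficients of $\Psi$ in $w$ are symmetric in the branches and locally bounded, so they are analytic off $\mathbb T$.

On $\mathbb T$, (3) gives $T=T^\sim\sum_ie^{\pm2j\alpha}P_i$. Replacing $T$ by $T^\sim$ therefore only permutes the factors, and the two definitions agree. By (5), the coefficients are analytic across $\mathbb T$, except for poles of order at most $q^m$ at the at most $d$ switches. At infinity they have poles of order at most $dm^2q^m$. They are thus rational of bounded degree. Finally, $\Psi$ is monic in $w$ and $\Psi(z,\Delta\,T_{xy})=0$. ∎

**Theorem 3 (Rational angle theorem).** Let $0<\alpha<\pi$. The set of one-block problems with $\alpha^\star<\alpha$ is semialgebraic for all $m$ and $d$ if and only if $\alpha/\pi$ is rational. In that case, defining polynomials with integer coefficients can be computed from $\alpha/\pi$, $m$ and $d$.

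*Proof.* We use effective quantifier elimination and cylindrical decomposition over the reals [21]. First let $\alpha/\pi$ be rational.

*The case $\alpha<\pi/2$.* Suppose that $\alpha^\star<\alpha$. Choose $F\in\mathcal T$ and $\eta>0$ with $\Phi_\infty(F-\eta I)<\alpha$. The problem $(F-\eta I,zU,V)$ prescribes an invertible value at $0$, so it is reduced. Theorem 2 gives a flat $T\in\mathfrak S_\alpha$ with $T+\eta I\in\overline{\mathcal T}$ and a generator of degree at most $2(n+m)$.

By Lemma 6, each entry of $T$ solves an equation $p(z,w)=0$ of bounded degree. After removing factors that depend only on $z$, the zero set of $p$ has finite fibres over $\mathbb D$. In a cylindrical decomposition, its part over each connected base cell is a finite disjoint union of continuous graphs. By continuity, the entry selects one graph over each cell. So the graph of $T$ has a semialgebraic description whose size and degrees are bounded by a computable function of $\alpha/\pi$, $m$ and $d$.

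Now consider the following statement. There exist $\eta>0$ and coefficients for such a description, which defines the graph of a real holomorphic $T:\mathbb D\to\mathcal C_\alpha$ with $U^{-1}(T+\eta I-G)V^{-1}$ locally bounded in $\mathbb D$. This is a first-order formula, and the constants defining $\mathcal C_\alpha$ are algebraic. We have shown that it holds when $\alpha^\star<\alpha$, and Lemma 2 gives the converse. Quantifier elimination completes this case.

*The case $\alpha=\pi/2$.* If some stabilizing controller makes a closed loop strongly positive real, then one of order at most that of the generalized plant does [11]. Apply this to the plant $\left[\begin{smallmatrix}G&U\\V&0\end{smallmatrix}\right]$. It bounds $\deg Q$, so the condition is again first-order.

*The case $\alpha>\pi/2$.* Put $\beta=\alpha-\pi/2$. We use a scalar multiplier, as in the discussion of integral quadratic constraints in [3]. We claim that $\Phi_\infty(T)<\alpha$ if and only if some scalar $h\in\mathcal{RH}_\infty$ satisfies
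$$\Phi_\infty(h)<\beta,\qquad \Phi_\infty(hT)<\pi/2 .$$
Sufficiency is clear. For necessity, at each $z\in\mathbb T$ the angles $\gamma\in(-\beta,\beta)$ with $\operatorname{Re}(e^{j\gamma}T(z))>0$ form a nonempty open interval. A partition of unity gives a continuous selection, and averaging makes it odd in frequency. Approximate it by the imaginary part of a real polynomial $f$, and take for $h$ a long Taylor polynomial of $e^f$.

Such an $h$ is a unit of $\mathcal{RH}_\infty$, so $h\mathcal T=(Jh)G+U\,\mathcal{RH}_\infty V$. Hence $\alpha^\star<\alpha$ if and only if there is a real polynomial $h_0$ of degree less than $n$ such that $(h_0,b,1)$ has optimal phase below $\beta$ and $(h_0G,U,V)$ has optimal phase below $\pi/2$. The previous cases apply to these two conditions.

*Irrational angles.* In the Laplace variable, consider the scalar conditions $T(1)=1$ and $T(\sigma)=w$, where $\sigma,w>1$. These problems have bounded degree and depend rationally on $(\sigma,w)$.

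If an interpolant has $\Phi_\infty(T)=\alpha'<\alpha$, then $T^{\pi/(2\alpha')}$ maps the right half plane into itself and fixes $1$. The Schwarz lemma gives $w<\sigma^{2\alpha/\pi}$. Conversely, let $w=\sigma^{2\alpha'/\pi}$ with $\alpha'<\alpha$. Lemma 2, applied to $s^{\alpha'/\pi}$, gives a rational interpolant of the values $1,\sqrt w$ with phase below $\alpha/2$. Its square solves the original problem.

The achievable set is therefore $\{w<\sigma^{2\alpha/\pi}\}$, which is not semialgebraic when the exponent is irrational. ∎

Consequently, for rational $\alpha/\pi$ and algebraic plant data, achievability is decidable. For irrational $\alpha/\pi$, no system of linear matrix inequalities or Riccati equations can be exact if its size depends only on $m,d$ and its coefficients depend semialgebraically on the plant. This remains so even if arbitrary functions of $\alpha$ appear in it.

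## VI. Order of Nearly Optimal Controllers

In the gain problem, the controller order stays bounded as the optimum is approached. In the phase problem, it is governed by the switches.

**Theorem 4 (Order law).** Let the problem be reduced, with $0<\alpha^\star<\pi/2$.

(a) If an optimal flat function has $\kappa$ switches, then
$$\limsup_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log^2(1/\varepsilon)}\le\frac\kappa{4\pi^2}.$$

(b) Let $R$ be a certificate for an optimal function. Suppose that at each point $\zeta$ of a finite subset of $\mathbb T$, some eigenvalue branch of $R$ has a zero of odd order $k_\zeta$. Then
$$\liminf_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log^2(1/\varepsilon)}\ge\sum_\zeta\frac1{2\pi^2(k_\zeta+1)}.$$

(c) If the determinant of such a certificate has exactly $\kappa\ge1$ zeros on $\mathbb T$, all simple, then
$$N(\varepsilon)=\Big(\frac{\kappa}{4\pi^2}+o(1)\Big)\log^2\frac1\varepsilon .$$

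Part (c) follows from (a) and (b), because the certificate is then a generator with $\kappa$ switches. Example 1 gives instances of (c) for every $m$. We now prove (a) and (b), writing $\alpha=\alpha^\star$.

### A. A scalar approximant

**Lemma 7.** Fix $\eta$ such that $1/\eta\ge10$ is an integer. For small $\delta>0$, put $\ell=\log(1/\delta)$. There is a real rational $f$ of degree at most $(1+C_0\eta)\ell^2/\pi^2$, with $C_0$ absolute, having the following properties.

(i) $f$ has no zeros or poles in $\{|s|\le1,\operatorname{Re}s\ge0\}$. For $|\omega|\le1$ and $y=|\omega|+\delta$,
$$cy^a\le|f(j\omega)|\le Cy^a,\qquad |\angle f(j\omega)|\le\alpha-c\,\delta^{2+\eta}/y^2 .$$

(ii) $f(s)=s^a(1+O(\delta^2))$ on compact subsets of $\{0<|s|<1,\ |\angle s|\le\pi/2+\eta\}$.

(iii) There is a set $\mathcal X$ of $O(\ell^2)$ negative numbers such that $|f(s)|^{\pm1}\le C(1+1/\operatorname{dist}(s,\mathcal X))$ on compact subsets of $\{0<|s|<1\}$.

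*Proof.* We first approximate $w^{-a}=c_a\int_0^\infty t^{-a}(t+w)^{-1}dt$ by a multipoint Padé approximant [17]. Given nodes $x_1,\dots,x_{2K}>0$, apply $K$-point Gaussian quadrature to the measure $c_at^{-a}dt/\prod_i(t+x_i)$. It is exact for the polynomials $\prod_{l\ne i}(t+x_l)$. This yields
$$p(w)=\sum_{l=1}^K\frac{c_l}{t_l+w},\qquad c_l,t_l>0,\qquad p(x_i)=x_i^{-a}.$$
On $\mathbb C\setminus(-\infty,0]$, the function $E=\log(w^ap(w))$ has $|\operatorname{Im}E|<\pi$. The Schwarz lemma in the variable $\sqrt w$ gives
$$|\tanh(E/4)|\le\prod_i\left|\frac{\sqrt w-\sqrt{x_i}}{\sqrt w+\sqrt{x_i}}\right|.$$

Put $u=\log|w|$ and $u_i=\log x_i$. For $|\angle w|\le\pi/2+\eta$, the product is at most $\exp(-\sum_ih(u_i-u))$, where
$$h(u)=\log\left|\frac{e^{u/2}+e^{j(\pi/4+\eta/2)}}{e^{u/2}-e^{j(\pi/4+\eta/2)}}\right|.$$
This kernel is even, bounded, decreasing in $|u|$, and $O(e^{-|u|/2})$. Its integral is $\gamma=\pi(\pi/2-\eta)$.

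Let $\ell'=(1+\eta)\ell$. Choose the $u_i\in[-\ell',\eta\ell]$ so that their counting function is within $2$ of the integral of the density $2(u+\ell')/\gamma$. Then
$$2K=(1+2\eta)^2\ell^2/\gamma+O(1).$$
Replacing the sum by the integral costs $O(1)$, since $h$ has bounded variation. As $h$ is even and decays exponentially, $\sum_ih(u_i-u)\ge2(u+\ell')-O(1)$ for $u\le\log2$. Therefore
$$w^ap(w)=1+O(\delta^{2+2\eta}/|w|^2)\quad\text{for }\delta\le|w|\le2,\ |\angle w|\le\tfrac\pi2+\eta.\tag{8}$$

Next we create a phase margin. Define
$$\varphi(s)=s+\sum_{i=0}^{1/\eta}\frac{\delta^2}{s+\delta^{i\eta}},\qquad \chi(s)=\frac{\varphi(s)}{s+\delta}.$$
For $\operatorname{Re}s\ge0$ we have $\chi=1-\delta s/(s+\delta)^2+O(\delta^\eta)$, so $|\chi-1|\le2/3$. For $|\omega|\le1$, one of the numbers $\delta^{i\eta}$ lies between $\max(|\omega|,\delta)$ and $\delta^{-\eta}\max(|\omega|,\delta)$. Its term gives $\operatorname{Re}\varphi(j\omega)\ge\delta^{2+\eta}/(2y)$. Hence $\varphi^a$ satisfies the inequalities in (i).

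Let $q$ be a Taylor polynomial of $w^a$ at $1$, of degree $O(\ell)$, with error $O(\delta^4)$ on $|w-1|\le2/3$. Set
$$f(s)=q(\chi(s))/p(s+\delta).$$
Its degree is at most $K+O(\ell/\eta)$. By (8), $f/\varphi^a=1+O(\delta^{2+2\eta}/|s+\delta|^2)$ on the closed right half of the unit disc. This error is smaller than the margin, which proves (i).

On compact subsets of $0<|s|<1$, we have $\varphi=s+O(\delta^2)$ and $\chi=1+O(\delta)$. With (8), this proves (ii). Finally, the zeros and poles of $p$ interlace. So both $p(w)$ and $1/(wp(w))$ are nonnegative combinations of $1$ and of fractions $1/(w+t)$, $t\ge0$. Both are bounded at $w=1$, which proves (iii). ∎

### B. Proof of the upper bound

Let $T$ be optimal and flat. Around each switching point take a disc $|s|\le2\rho<1$ on which $M$ in (5) is analytic and invertible. Choose $\rho$ so that these discs are disjoint and avoid $|z|\le\rho_0$.

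Define $\tilde T$ in each disc $|s|<\rho$ by replacing the entries $s^{\pm a}$ of $D$ with $f^{\pm1}$. Elsewhere put $\tilde T=T$. In these discs,
$$\tilde T=T\big[I+(f/s^a-1)P_++(s^a/f-1)P_-\big],$$
where $P_\pm$ is the spectral projection of $R$ for the branches of sign $\pm\operatorname{sgn}\omega$. Since $T$, $jR$ and $f$ are real, so is $\tilde T$.

For a small fixed $\tau_0$, this defines a piecewise meromorphic function on $|z|\le1+2\tau_0$. By Lemma 7(ii), its jumps across the arcs $|s|=\rho$ are analytic and $O(\delta^2)$ in fixed neighbourhoods of those arcs. By (iii), we can choose $\tau\in[\tau_0,2\tau_0]$ so that $\tilde T=O(\ell^2)$ on $|z|=1+\tau$.

Let $\Pi$ be the sum of the principal parts of $\tilde T$ in $|z|<1+\tau$. By (i), $\Pi\in\mathcal{RH}_\infty$. Since $M$ and $M^\sim$ are analytic, $\deg\Pi\le\kappa\deg f$. Put
$$F(z)=\Pi(z)+\frac1{2\pi j}\oint_{|w|=1+\tau}\frac{\tilde T(w)}{w-z}\,dw .$$
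Apply the residue theorem to each piece. It shows that $F-\tilde T$ is a sum of Cauchy integrals of the jumps. Each arc can be deformed away from $z$ with its endpoints fixed, so $F-\tilde T=O(\delta^2)$ on $\overline{\mathbb D}$.

Replace the integral in $F$ by a Taylor polynomial of degree $O(\ell)$, with error $O(\delta^2)$, and then apply (2). We obtain $\hat T\in\mathcal T$ with
$$\deg\hat T\le\kappa\deg f+O(\ell),\qquad \hat T-\tilde T=O(\delta^2)\ \text{ on }\mathbb T.$$

Set $\varepsilon=\delta^{2-3\eta}$. By (i), each modified entry $g=f^{\pm1}$ satisfies, for both signs,
$$\operatorname{Re}\big(e^{\pm j(\theta-\varepsilon)}g\big)\ge cy\big(\varepsilon+\delta^{2+\eta}/y^2\big)\ge c\,\delta^{2-\eta}.$$
The constant entries of $D$, and $T$ outside the discs, have margin at least $c\varepsilon$. Thus $\operatorname{Re}(e^{\pm j(\theta-\varepsilon)}\tilde T)\ge c\delta^{2-\eta}I$ on $\mathbb T$. This dominates the error $O(\delta^2)$, so $\Phi_\infty(\hat T)<\alpha+\varepsilon$. Since $\ell=\log(1/\varepsilon)/(2-3\eta)$, letting $\delta\to0$ and then $\eta\to0$ proves (a). ∎

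### C. Proof of the lower bound

Take $\varepsilon\to0$ along a sequence realizing the lower limit, and put $L=\log(1/\varepsilon)$. Choose $T_\varepsilon\in\mathcal T$ of degree $N(\varepsilon)$ and phase less than $\alpha+\varepsilon$. These functions are bounded in $\mathcal H_1$. We may assume that they converge locally uniformly to an invertible $\hat T\in\mathcal T_\alpha$.

*Step 1: a weighted error bound.* Let $R$ be a certificate for $T$, and put $Z=jRT^{-1}$. As in Theorem 1, $\Lambda_Z(T_\varepsilon)=0$. By (4), locally on $\mathbb T$,
$$\operatorname{Re}\operatorname{tr}ZT_\varepsilon=\sum_i-\lambda_i\operatorname{Im}\big(v_i^*T_\varepsilon v_i/g_i\big).$$
The phase bound makes each term at least $-C\varepsilon\|T_\varepsilon\|$. The total integral over $\mathbb T$ is zero, so each term has local $\mathcal L_1$ norm $O(\varepsilon)$.

Fix one of the points $\zeta$. Let $v,g$ belong to the branch with a zero of order $k=k_\zeta$, so $g=s^{\pm a}$. Define
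$$F=(s/j)^k\,v^\sim T_\varepsilon v/g .$$
On a fixed interval $I$ around $\omega=0$, we have $\int_I|\operatorname{Im}F(j\omega)|\,d\omega\le C\varepsilon$.

*Step 2: reflection.* For $\operatorname{Re}s>0$, put
$$E(s)=\frac j\pi\int_I\frac{\operatorname{Im}F(j\omega)}{s-j\omega}\,d\omega .$$
Then $|E|\le C\varepsilon/\operatorname{Re}s$. Kolmogorov's weak-type inequality gives
$$\big|\{\omega:|E(j\omega)|>t\}\big|\le C\varepsilon/t.\tag{9}$$

The function $F_0=F-E$ is real on $jI$, so it extends by reflection to a fixed disc around $0$. There $|F_0|\le C/|\operatorname{Re}s|$. The area mean inequality for the subharmonic function $|F_0|^{1/2}$ makes $F_0$ uniformly bounded on a smaller disc. Hence $F_0$ converges there to an analytic continuation of $(s/j)^kv^\sim\hat Tv/g$.

This limit has a zero of order exactly $k$ at $0$. Indeed, $v^*\hat Tv/g$ is real on the axis and has angle at most $2\alpha<\pi$ in modulus. It is therefore positive, and its order at $0$ is even. Since $v(\zeta)\ne0$, both $v^*\hat Tv$ and its reciprocal are locally integrable by Lemma 1. As $a<1$, the order must be zero.

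Fix a sufficiently small $\rho$. By Hurwitz's theorem, $|F_0(s)|$ is uniformly comparable to $\prod_{i=1}^k|s-\xi_i|$ on $|s|\le\rho$, where $\xi_i\to0$. Put $P(x)=\prod_i(x+|\xi_i|)\ge x^k$.

*Step 3: an estimate in the left half plane.* Let $B_\varepsilon$ be a Blaschke product for the exterior of $\mathbb T$, of degree at most $N(\varepsilon)$, that clears the poles of $T_\varepsilon$. The $\mathcal L_1$ bound on $\mathbb T$ gives $\|B_\varepsilon T_\varepsilon\|\le C/|\operatorname{Re}s|$ in
$$\Omega=\{|s|<\rho,\ \operatorname{Re}s<0\}.$$
Continue $F$ into $\Omega$ across $\omega>0$ and across $\omega<0$, obtaining $F_+$ and $F_-$. Then $F_-=\mu F_+$ with $\mu=e^{\pm2\pi ja}\ne1$. The functions $E_\pm=F_\pm-F_0$ satisfy
$$\mu E_+-E_-=(1-\mu)F_0.\tag{10}$$
Moreover, $B_\varepsilon E_\pm$ is analytic in $\Omega$ and continuous on its closure.

Let $\varepsilon^{1/(k+1)}\le x\le\rho/2$, so that $\varepsilon/x\le P(x)$. Consider harmonic measure in $\Omega$ at $-x$. Its density on the diameter is at most $x/(\pi(x^2+\omega^2))$, and each half of the diameter has mass $\frac12-O(x)$. Its density on the semicircle is $O(x)$, so that part contributes at most $O(1)$ to the mean of $\log|B_\varepsilon E_\pm|$.

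On one half of the diameter, $|E_\pm|=|E|$. On the other,
$$|E_\pm|\le|E|+2|F_0|\le|E|+CP(x)(1+|\omega|/x)^k .$$
By (9), the integral of $\log^+(x|E|/\varepsilon)$ over the diameter against harmonic measure is $O(1)$. Subharmonicity now gives
$$\log|B_\varepsilon E_\pm(-x)|\le\tfrac12\log(\varepsilon/x)+\tfrac12\log P(x)+O(1+xL).$$
Together with (10), this yields
$$-\log|B_\varepsilon(-x)|\ge\tfrac12\log\frac{x^{k+1}}\varepsilon-\sum_i\log\frac{x+|\xi_i|}{|x+\xi_i|}-O(1+xL).\tag{11}$$

*Step 4: counting poles.* As in Newman's argument [16], we use
$$\int_0^\infty\log\left|\frac{x+t}{x-t}\right|\frac{dx}x=\frac{\pi^2}2,\qquad t>0.\tag{12}$$
Integrate (11) against $dx/x$ over its range. By (12), the terms containing $\xi_i$ contribute $O(1)$. Thus
$$\int_0^{\rho/2}-\log|B_\varepsilon(-x)|\,\frac{dx}x\ge\frac{L^2}{4(k_\zeta+1)}-O(L).\tag{13}$$

Again by (12), each factor of $B_\varepsilon$ contributes at most $\pi^2/2$ to the left side. It contributes only $O(\rho)$ if its zero is at least a fixed distance from $\zeta$. A zero can be close to at most one of the points $\zeta$. Summing (13) over these points gives
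$$N(\varepsilon)\Big(\frac{\pi^2}2+O(\rho)\Big)\ge\sum_\zeta\frac{L^2}{4(k_\zeta+1)}-O(L).$$
Letting $\varepsilon\to0$ and then $\rho\to0$ proves (b). ∎

Since $jR$ is real, the eigenvalues of $R(\bar z)$ are the negatives of those of $R(z)$ on $\mathbb T$. A certificate of odd normal rank must therefore have a switch. In that case, Theorems 2 and 4 give $N(\varepsilon)=\Theta(\log^2(1/\varepsilon))$, and no finite-order controller is optimal. This includes every scalar one-block problem with $0<\alpha^\star<\pi/2$.

## VII. Conclusion

In this paper, we characterized the optimum of the reduced one-block $\mathcal H_\infty$-phase problem when $0<\alpha^\star<\pi/2$. Flat functions take the place of all-pass functions, and rational certificates decide optimality. When the certificate is nonsingular with simple zeros on the axis, the number of switches fixes the leading term of the controller order. For all phase bounds in $(0,\pi)$, a finite algebraic achievability test exists exactly at the rational multiples of $\pi$.

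Two limitations remain. The test in Theorem 3 comes from quantifier elimination, and we make no claim that it is efficient. Also, Lemma 5 needs the whole multiplier to be meromorphic, which fails in general for two-block and four-block plants. The structure of their phase optimal closed loops is not settled here.

## References

[1] B. A. Francis, J. W. Helton, and G. Zames, "$H^\infty$-optimal feedback controllers for linear multivariable systems," *IEEE Trans. Automat. Control*, vol. 29, 1984.

[2] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[3] W. Chen, D. Wang, S. Z. Khong, and L. Qiu, "Phase analysis of MIMO LTI systems," arXiv:1904.03212, 2019.

[4] W. Chen, D. Wang, S. Z. Khong, and L. Qiu, "A phase theory of MIMO LTI systems," arXiv:2105.03630, 2021.

[5] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, "On the phases of a complex matrix," *Linear Algebra Appl.*, vol. 593, 2020.

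[6] D. Zhao, W. Chen, and L. Qiu, "When small gain meets small phase," arXiv:2201.06041, 2022.

[7] A. Ringh, X. Mao, W. Chen, L. Qiu, and S. Z. Khong, "Gain and phase type multipliers for feedback robustness," arXiv:2203.11837, 2022.

[8] S. Z. Khong, X. Mao, L. Qiu, and A. Ringh, "On the real angular stability radius for sectorial matrices," arXiv:2608.30843, 2026.

[9] X. Yang, W. Chen, and L. Qiu, "The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks," arXiv:2608.12591, 2026.

[10] W. Sun, P. P. Khargonekar, and D. Shim, "Solution to the positive real control problem for linear time-invariant systems," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[11] C. Scherer, P. Gahinet, and M. Chilali, "Multiobjective output-feedback control via LMI optimization," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[12] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automat. Control*, vol. 30, 1985.

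[13] J. W. Helton and R. E. Howe, "A bang-bang theorem for optimization over spaces of analytic functions," *J. Approx. Theory*, vol. 47, 1986.

[14] J. G. Owen and G. Zames, "Duality theory of robust disturbance attenuation," *Automatica*, vol. 29, 1993.

[15] A. J. Macintyre and W. W. Rogosinski, "Extremum problems in the theory of analytic functions," *Acta Math.*, vol. 82, 1950.

[16] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[17] A. A. Gonchar and G. López Lagomasino, "On Markov's theorem for multipoint Padé approximants," *Math. USSR Sb.*, vol. 34, 1978.

[18] H. Stahl, "Best uniform rational approximation of $x^\alpha$ on $[0,1]$," *Acta Math.*, vol. 190, 2003.

[19] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.

[20] T. Kato, "Fractional powers of dissipative operators," *J. Math. Soc. Japan*, vol. 13, 1961.

[21] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
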